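# Worst-Case Power Loss of Power-Law and Finite-Dimensional Weights in Large-Scale Spatial Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial multiple testing procedures often replace the unknown likelihood ratio of the $p$-values by a surrogate. The STRAW procedure of Wang, Yan & Li (2023) uses $p^{-k}$ and tunes $k$. We determine how close this strategy and its extensions can come to the local false discovery rate (Lfdr) oracle at the same marginal false discovery rate (mFDR). We assume that the $m$ tests are independent, the local sparsity levels are known, and the non-null $p$-values share a concave distribution function.

For Gaussian signals of fixed strength, the worst-case ratio of the oracle's expected number of true discoveries to one plus that of optimally tuned STRAW is $m^{1/4+o(1)}$. It is $m^{1-o(1)}$ if $k$ is bounded away from zero. For general concave alternatives, STRAW can have power near zero for every $k$ while the oracle has power near one. We then allow arbitrary families of weighted rules of pseudo-dimension $d$. The minimax loss of power is of order $1/d$, and an explicit partition of the locations into $d$ strata attains this order. If the expected number of false positives is constrained instead, and the log-odds of the sparsity levels span at most $\Lambda\ge1$, the order is $\min\{1/d,\Lambda/d^2\}$.

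## 1 Introduction

In neuroimaging, genetics and climate studies, one hypothesis is tested at each of many locations, and the chance of a signal varies greatly across locations. This chance is called the local sparsity level. A good procedure spends more of its error budget where the sparsity level is high. How much more it should spend depends on the non-null distribution, which is hard to estimate.

The usual error criterion is the false discovery rate (FDR) of Benjamini & Hochberg (1995), and prior information can enter through $p$-value weights (Genovese *et al.*, 2006). When the model is known, thresholding the Lfdr is optimal under an mFDR constraint (Sun & Cai, 2007; Cai & Sun, 2009). Optimal weights for known alternatives were derived by Wasserman & Roeder (2006) and Roquain & van de Wiel (2009), among others.

Several methods avoid the non-null density by substituting a surrogate for it. The LAWS procedure of Cai *et al.* (2022) uses $p^{-1}$, which weights each $p$-value by the prior odds of a signal. Zhang & Chen (2022) use a beta density whose exponent may depend on covariates. The STRAW procedure of Wang *et al.* (2023) uses $p^{-k}$ and selects the $k$ that gives the most discoveries. A different approach bins the hypotheses and learns one weight per bin (Ignatiadis *et al.*, 2016).

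Less is known about what these restrictions cost. The power guarantees of Hu *et al.* (2010), Cai *et al.* (2022) and Wang *et al.* (2023) compare weighted with unweighted $p$-values under a convexity condition. Wasserman & Roeder (2006) bound the effect of particular misspecifications of Gaussian weights. Durand (2019) proves asymptotic optimality among weighted procedures when a fixed set of groups is given. We know of no earlier worst-case comparison of a tuned family of weights with the Lfdr oracle, or of a lower bound that covers all families of a given size.

This paper makes three contributions, all for independent tests with known sparsity levels and a common concave non-null distribution function. Firstly, in the Gaussian model we find the exact exponent of the worst-case shortfall of STRAW. Tuning over all $k>0$ lowers it from $1$ to $1/4$, and no further. For general concave alternatives, all the power can be lost. Secondly, we show that further tuning parameters help only slowly: in the worst case, every family of pseudo-dimension $d$ loses power of order at least $1/d$. Thirdly, we construct $d$ strata from the sparsity levels alone that lose at most $8/d$, simultaneously for all concave alternatives and all mFDR levels.

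Section 2 formulates the problem and states the results. Section 3 works out an example exactly, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Statistical Methods

### 2.1 Problem Formulation

Let $\mathbb S$ be a set of $m$ locations. At location $s$ we observe a $p$-value $p(s)$, and $\theta(s)=1$ indicates that the null hypothesis is false. The local sparsity level is $\pi(s)=\Pr(\theta(s)=1)\in(0,1)$. We call $\{\pi(s)\}_{s\in\mathbb S}$ the *profile*, and the set of locations sharing one value of $\pi$ a *level*. Put
$$
c(s)=\frac{1-\pi(s)}{\pi(s)},\qquad N=\sum_{s\in\mathbb S}\pi(s).
$$
The *range* of the profile is $\log(c_{\max}/c_{\min})$. The first two assumptions below hold throughout. The third is used only in Theorem 1.

**(C1)** The pairs $(\theta(s),p(s))$ are independent, and $p(s)$ is uniform on $[0,1]$ given $\theta(s)=0$.

**(C2)** Given $\theta(s)=1$, $p(s)$ has a distribution function $F$ that does not depend on $s$ and is continuous and concave on $[0,1]$, with $F(0)=0$. Its nonincreasing density is $f$.

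**(C3)** The $p$-values are two-sided, and the test statistics are $N(0,1)$ under the null and $N(\mu,1)$ otherwise, for a fixed $\mu>0$.

Assumption (C3) implies (C2). It is the model in the simulations of Wang *et al.* (2023).

### 2.2 Threshold Rules and the Lfdr Oracle

A vector $t\in[0,1]^{\mathbb S}$ defines the rule that rejects at $s$ when $p(s)\le t(s)$. Its expected numbers of true and false positives are
$$
\mathrm{ETP}(t)=\sum_s\pi(s)F(t(s)),\qquad \mathrm{EFP}(t)=\sum_s\pi(s)c(s)t(s),
$$
and its power is $\mathrm{ETP}(t)/N$. Fix $\alpha\in(0,1)$ and let $a=\alpha/(1-\alpha)$. The mFDR of $t$ is at most $\alpha$ exactly when $\mathrm{EFP}(t)\le a\,\mathrm{ETP}(t)$. We then call $t$ *$\alpha$-feasible*.

For a nonempty family $\mathcal T\subset[0,1]^{\mathbb S}$ and $v>0$, define
$$
T_\alpha(\mathcal T)=\sup\{\mathrm{ETP}(t):t\in\mathcal T\text{ is $\alpha$-feasible}\},
$$
$$
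\widetilde T_v(\mathcal T)=\sup\{\mathrm{ETP}(t):t\in\mathcal T,\ \mathrm{EFP}(t)\le v\},
$$
with $\sup\emptyset=0$. These measure what the family achieves when it is tuned with full knowledge of $F$.

Write $T^*_\alpha$ and $\widetilde T^*_v$ for the values when $\mathcal T=[0,1]^{\mathbb S}$. They are optimal among all decision rules. Indeed, by (C1) and the Neyman–Pearson lemma, a rule that rejects a true null at $s$ with probability $u$ rejects a false one with probability at most $F(u)$. Thus $T^*_\alpha$ is the ETP of the Lfdr oracle.

### 2.3 Power-Law Weighting Strategy

The surrogate $p^{-k}$ gives the weighted $p$-values $c(s)^{1/k}p(s)$. For a set of exponents $\mathcal K\subset(0,\infty)$, the resulting rules form the family
$$
\mathcal T_{\mathcal K}=\big\{\,s\mapsto\min\{b\,c(s)^{-1/k},1\}:\ b\ge0,\ k\in\mathcal K\big\}.
$$
LAWS corresponds to $\mathcal K=\{1\}$. STRAW is defined with $\mathcal K=(0,\infty)$ and implemented on a grid in $[0.5,5]$. We do not cap the weighted $p$-values at one, since the cap would reject every hypothesis whenever the cutoff reaches one.

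Let $R(t)=\sum_sI(p(s)\le t(s))$. Following Blanchard & Roquain (2008), call a data-dependent choice $\hat t\in\mathcal T_{\mathcal K}$ *self-consistent* if
$$
\mathrm{EFP}(\hat t)\le\alpha R(\hat t).\tag{1}
$$
The oracle STRAW procedure (Wang *et al.*, 2023, Algorithm 1) satisfies (1) however $k$ is selected.

### 2.4 Limits of the STRAW Procedure

The first theorem gives the worst-case shortfall in the Gaussian model.

**Theorem 1.** *Assume (C1) and (C3), with $\alpha$ and $\mu$ fixed.*

1. *Let $k_m=\mu\sqrt{2/\log m}$. Uniformly over all profiles on $m$ locations,*
$$
T^*_\alpha\le m^{1/4+o(1)}\{1+T_\alpha(\mathcal T_{\{k_m\}})\}.
$$
2. *For every $\varepsilon>0$ and all large $m$, there is a profile with*
$$
T^*_\alpha\ge m^{1/4-\varepsilon}\quad\text{and}\quad T_\alpha(\mathcal T_{(0,\infty)})\le m^\varepsilon.
$$
3. *For every $\varepsilon>0$, every $k_0>0$ and all large $m$, there is a profile with*
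$$
T^*_\alpha\ge m^{1-\varepsilon}\quad\text{and}\quad T_\alpha(\mathcal T_{[k_0,\infty)})\le m^\varepsilon.
$$

*In parts 2 and 3, every self-consistent choice $\hat t$ from the family also has $\mathrm ER(\hat t)\le m^\varepsilon$.*

Theorem 1 compares numbers of discoveries. In its examples, even the oracle finds a vanishing fraction of the signals. For general concave alternatives, the gap can cover almost all the signals.

**Theorem 2.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there are a profile with three levels and an $F$ satisfying (C2) such that*
$$
T^*_\alpha\ge(1-\varepsilon)N\quad\text{and}\quad T_\alpha(\mathcal T_{(0,\infty)})\le\varepsilon N.
$$
*Moreover, every self-consistent $\hat t\in\mathcal T_{(0,\infty)}$ has $\mathrm ER(\hat t)\le\varepsilon N$.*

**Remark 1.**

(a) Under a power law, $\log t(s)$ is affine in $\log c(s)$ wherever $0<t(s)<1$. A middle level therefore cannot receive a generous threshold unless a higher or a lower level does too. Theorem 1(2) and Theorem 2 exploit this.

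(b) Under (C3) with only two levels, $\mathcal T_{(0,\infty)}$ contains the oracle rule, because $b$ and $k$ can match both thresholds. Every simulation design of Wang *et al.* (2023) has two levels, so none can display this obstruction.

(c) Each lower bound on $T^*_\alpha$ above comes from a rule that rejects within a single level. Given the rejection set of such a rule, each rejection is false with probability equal to the mFDR. These rules therefore also control the ordinary FDR at level $\alpha$.

(d) The comparison with unweighted testing in Wang *et al.* (2023) assumes that $x\mapsto F(1/x)$ is convex. Theorem 2 remains true for such $F$, with convexity on $[1,\infty)$, if $1-\varepsilon$ is replaced by $1/2-\varepsilon$. See Appendix A.3.

### 2.5 General Weighting Strategies

It is natural to respond by adding tuning parameters. To cover all ways of doing so, we measure a family by its pseudo-dimension (Pollard, 1990). A family $\mathcal T$ has *pseudo-dimension at most $d$* if there are no locations $s_1,\dots,s_{d+1}$ and numbers $r_1,\dots,r_{d+1}$ for which $(I(t(s_i)>r_i))_{i\le d+1}$ takes all $2^{d+1}$ values as $t$ ranges over $\mathcal T$.

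For arbitrary fixed functions $h_0,\dots,h_d$, the rules
$$
t(s)=\min\Big\{\exp\Big(h_0(s)+\sum_{i=1}^d\beta_ih_i(s)\Big),1\Big\},\qquad\beta\in\mathbb R^d,
$$
have pseudo-dimension at most $d$. STRAW is a case with $d=2$. Rules that are constant on each of $d$ fixed strata also have pseudo-dimension at most $d$.

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following hold for every $\alpha\in(0,1)$ and every integer $d\ge1$.*

1. *For every $\Lambda>0$, there is a profile of range at most $\Lambda$ with this property. For every family $\mathcal T$ of pseudo-dimension at most $d$, some $F$ satisfying (C2) has*
$$
T^*_\alpha-T_\alpha(\mathcal T)\ge\kappa N/d.
$$
2. *For every $\Lambda\ge1$, there is a profile of range at most $\Lambda$ with this property. For every such family $\mathcal T$, some $F$ satisfying (C2) and some $v>0$ have*
$$
\widetilde T^*_v-\widetilde T_v(\mathcal T)\ge\kappa N\min\{1/d,\ \Lambda/d^2\}.
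$$

**Remark 2.** The family may be designed with knowledge of the profile and of $\alpha$. The theorem also covers a search over any $L$ weight vectors with a free cutoff. Such a search produces at most $L(n+1)$ patterns on $n$ locations, so its pseudo-dimension is at most $2\log_2L+2$. Its worst-case loss of power is therefore at least of order $1/\log(2L)$.

The proof combines a hypercube of alternatives, in the manner of Assouad, with a count of sign patterns. Lower bounds for approximation by classes of finite pseudo-dimension go back to Maiorov & Ratsaby (1999).

### 2.6 Stratified Weighting Procedure

We now attain these rates. Let $q$ be the probability distribution on $\mathbb S$ with $q(s)=\pi(s)/N$. For $c_{\min}<x\le\infty$, let $Q_x$ be the probability distribution on $\mathbb S$ proportional to $q(s)\{1-c(s)/x\}_+$.

**Algorithm 1 (Stratification by recursive quantiles).**

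1. Set $x_d=\infty$ and $x_0=0$.
2. For $j=d,\dots,2$: if $x_j>c_{\min}$, let $x_{j-1}$ be the smallest $x$ with $Q_{x_j}(c\le x)\ge1-1/j$. Otherwise let $x_{j-1}=x_j/2$.
3. Return the strata $\{s:x_{j-1}<c(s)\le x_j\}$, $j=1,\dots,d$, some of which may be empty.

The algorithm uses neither $F$ nor $\alpha$.

**Theorem 4.** *Fix a profile and an integer $d\ge1$.*

1. *Let $\mathcal T$ consist of the rules that are constant on each stratum of Algorithm 1. For every $F$ satisfying (C2) and every $\alpha\in(0,1)$,*
$$
T^*_\alpha-T_\alpha(\mathcal T)\le8N/d.
$$
*If the oracle's power is at least $8/d$, the bound improves to $2N/d$.*

2. *If the profile has range at most $\Lambda$, where $\Lambda>0$, there is a partition into at most $d$ strata whose family $\mathcal T$ satisfies, for every such $F$ and every $v>0$,*
$$
\widetilde T^*_v-\widetilde T_v(\mathcal T)\le N\min\{2/d,\ 4\Lambda/d^2\}.
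$$

Define the minimax loss of power by taking the worst profile of range at most $\Lambda$ (on any number of locations), then the best family of pseudo-dimension at most $d$, and then the worst $F$ (and $v$). Theorems 3 and 4 determine it up to absolute constants.

| Constraint | Range | Minimax loss of power |
|---|---|---|
| $\mathrm{mFDR}\le\alpha$ | any $\Lambda>0$ | $1/d$ |
| $\mathrm{EFP}\le v$ | any $\Lambda\ge1$ | $\min\{1/d,\ \Lambda/d^2\}$ |

**Remark 3.** The $d^{-2}$ term is the familiar second-order loss from grouping, as in Wilson's (1989) analysis of priority classes. The mFDR rate is slower because a small loss of true positives forces a cut in false positives, which loses more true positives. This feedback is related to the criticality phenomenon of Chi (2007). Algorithm 1 controls it by bounding the relative error of the Lagrangian rather than the absolute error.

## 3 Numerical Illustration

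The following example is computed exactly. Let $m=5000$ and $\alpha=0.1$. Let $\pi$ equal $1/2$, $1/11$ and $1/101$ on $80$, $880$ and $4040$ locations, respectively. The expected numbers of signals are $40$, $80$ and $40$. Let the non-null $p$-values be uniform on $[0,1/63]$.

The thresholds $(1/63,1/63,0)$ give $\mathrm{ETP}=120$ and $\mathrm{EFP}=120/9$. They also maximize $\mathrm{ETP}-\mathrm{EFP}$, so $T^*_\alpha=120$.

A feasible rule has $\mathrm{EFP}\le160/9$, so none of its thresholds equals one. A feasible STRAW rule thus has thresholds $(xr,x,x/r)/63$ with $r=10^{1/k}$, and
$$
\tfrac{40}{7}\,x\,(r+20+100/r)=9\,\mathrm{EFP}\le\mathrm{ETP}\le40(1+2x+x/r).
$$
Hence $x\le7r/(r^2+6r+93)$ and
$$
\mathrm{ETP}\le40\Big\{1+\frac{7(2r+1)}{12(2r+1)+(r-9)^2}\Big\}.
$$
This bound is largest at $r=9$, and it is attained at $r=9$ and at $r=10$. No positive unweighted threshold is feasible.

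| Rule, with its best feasible cutoff | ETP | Power |
|---|---|---|
| Unweighted | 0 | 0 |
| LAWS ($k=1$) | 63.2 | 0.395 |
| STRAW with the best exponent ($k\approx1.05$) | 63.3 | 0.396 |
| Lfdr oracle, or one threshold per level | 120 | 0.750 |

## 4 Discussion

Tuning the exponent gives a real but limited gain. For Gaussian signals it reduces the worst-case shortfall from $m^{1-o(1)}$ to $m^{1/4+o(1)}$, provided that $k$ may tend to zero. The single exponent $\mu\sqrt{2/\log m}$ already achieves this. Over all concave alternatives, well-chosen strata have the best worst-case loss for their dimension, up to a constant factor.

Our bounds concern the cost of restricting the weights when the profile is known. They do not cover the estimation of $\pi(s)$ or dependence among the tests. Theorem 4 shows that good stratum thresholds exist. Learning them is the grouped problem studied by Ignatiadis *et al.* (2016) and Durand (2019). The constants in Theorems 3 and 4 are far apart. Theorem 3 also relies on the richness of the class (C2): under (C3), the oracle rules themselves form a two-parameter family.

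## 5 Appendix

### A.1 Two Lemmas

Let $\zeta(c)=\max\{u\in[0,1]:cu\le2aF(u)\}$. This function is nonincreasing in $c$.

**Lemma 1.** *If $t$ is $\alpha$-feasible, the locations with $t(s)\le\zeta(c(s))$ contribute at least half of $\mathrm{ETP}(t)$.*

**Proof.** Every other location has $F(t(s))<c(s)t(s)/(2a)$. Together they contribute at most $\mathrm{EFP}(t)/(2a)\le\mathrm{ETP}(t)/2$. ∎

**Lemma 2.** *Suppose that the profile has $J$ levels, $m\ge2$ and $\alpha<\alpha'<1$. Every self-consistent $\hat t\in\mathcal T_{\mathcal K}$ satisfies*
$$
\mathrm ER(\hat t)\le\frac{2}{1-\alpha'}\,T_{\alpha'}(\mathcal T_{\mathcal K})+CJ\log m,
$$
*where $C$ depends only on $\alpha$ and $\alpha'$.*

**Proof.** Choose $\gamma\in(0,1/2]$ with $\alpha(1+2\gamma)\le\alpha'$. Since $e^\gamma\le1+\gamma+\gamma^2$, Chernoff's bound shows that a binomial variable with mean $i$ exceeds $(1+\gamma)i+2\gamma^{-1}\log m$ with probability at most $m^{-2}$.

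In each level, apply this at the thresholds where the expected number of rejections is a positive integer. There are $m$ such thresholds in all. Put $\bar R=\mathrm{ETP}+\mathrm{EFP}$ and $D=J(2+2\gamma^{-1}\log m)$. By monotonicity, outside an event of probability at most $1/m$,
$$
R(t)\le(1+\gamma)\bar R(t)+D\quad\text{for all $t$ that are constant on levels.}
$$

If $\gamma\bar R(\hat t)<D$, this gives $R(\hat t)\le2D/\gamma$. Otherwise $R(\hat t)\le(1+2\gamma)\bar R(\hat t)$, and (1) gives $\mathrm{EFP}(\hat t)\le\alpha'\bar R(\hat t)$. Then $\hat t$ is $\alpha'$-feasible and $R(\hat t)\le2\,\mathrm{ETP}(\hat t)/(1-\alpha')$. The exceptional event adds at most one to the expectation. ∎

### A.2 Proof of Theorem 1

Put $\ell=\log m$ and $\sigma=\mu\sqrt{2\ell}$, so that $e^\sigma=m^{o(1)}$. Let $\bar\Phi$ be the standard normal tail function and $z=\bar\Phi^{-1}(u/2)$. Then $F(u)=\bar\Phi(z-\mu)+\bar\Phi(z+\mu)$. By Mills' ratio, as $u\to0$,
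$$
\log\{F(u)/u\}=\mu z+O(1)\sim\mu\sqrt{2\log(1/u)}.
$$
Hence, uniformly in $y\in[0,4]$,
$$
\log\{F(m^{-y})/m^{-y}\}=\sigma\{\sqrt y+o(1)\}.
$$
Since $F(u)/u$ is nonincreasing, we obtain three estimates, each uniform in its variables.

**(G1)** $u\le F(u)\le m^{o(1)}\max\{u,m^{-4}\}$ for $u\in[0,1]$.

**(G2)** $\zeta(e^{\sigma x})\le m^{-x^2+o(1)}$ for $x\in[0,1]$.

**(G3)** Fix $\eta\in(0,1)$. For large $m$, if $|x|\le1$, $u\le m^{-x^2-\eta}$ and $c\le e^{\sigma(x+1/\ell)}$, then $F(u)\ge e^{\sigma\eta/4}cu$.

For (G3) we used $\sqrt{x^2+\eta}-x\ge\eta/3$.

**Part 1.** Fix $\eta\in(0,1/2)$. Let $x(s)=\sigma^{-1}\log c(s)$ and $w(s)=c(s)^{-1/k_m}=m^{-x(s)}$. Split the locations into
$$
\mathbb S_0=\{x(s)<-\eta\},\qquad\mathbb S_1=\{-\eta\le x(s)\le1\},\qquad\mathbb S_2=\{x(s)>1\}.
$$
Let $W=\sum_{\mathbb S_1}(1-\pi(s))w(s)$, and note that $\sum_{\mathbb S_2}w(s)\le1$.

*Step 1: the oracle.* By Lemma 1, $T^*_\alpha\le2\sum_sF(\zeta(c(s)))$. By (G1) and (G2), the sum over $\mathbb S_2$ is at most $m^{o(1)}$. A term with $x(s)\in[0,1]$ is at most $m^{-x(s)^2+o(1)}\le m^{1/4+o(1)}w(s)$, because $x-x^2\le1/4$. A term with $x(s)<0$ is at most $1\le w(s)$. On $\mathbb S_1$ we have $1-\pi(s)\ge e^{-\sigma}/2$. Therefore
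$$
T^*_\alpha\le m^{1/4+o(1)}(1+|\mathbb S_0|+W).\tag{A.1}
$$

*Step 2: the weighted rule.* Consider $t=\min\{bw,1\}$. For large $m$, $c(s)\le\min\{a/2,1\}$ on $\mathbb S_0$. So $\pi(s)\ge1/2$ there, and the EFP from $\mathbb S_0$ is at most $a/2$ times the ETP from $\mathbb S_0$. The EFP from all other locations is at most $b(W+1)$.

Suppose that $W\ge1$. Cover $[-\eta,1]$ by at most $2\ell$ intervals $[x,x+1/\ell]$ with $x\in[-\eta,1]$. For one of them, the set $\mathbb I\subset\mathbb S_1$ of locations with $x(s)$ in that interval contributes at least $W/(2\ell)$ to $W$. Take $b=m^{x-x^2-\eta}\ge m^{-3\eta}$.

On $\mathbb I$ we have $bw(s)\le m^{-x^2-\eta}$. By (G3), for large $m$ the ETP from $\mathbb I$ is at least
$$
e^{\sigma\eta/4}\,bW/(2\ell)\ge2bW/a\ge b(W+1)/a.
$$
Thus $t$ is feasible, and $\mathrm{ETP}(t)\ge m^{-3\eta}(2W/a+|\mathbb S_0|/2)$.

Suppose that $W<1$ and $|\mathbb S_0|\ge8/a$. Take $b=1$. Then $t=1$ on $\mathbb S_0$, the ETP from $\mathbb S_0$ is at least $|\mathbb S_0|/2\ge4/a$, and the EFP from elsewhere is at most $2$. So $t$ is again feasible. In the remaining case, $1+|\mathbb S_0|+W\le2+8/a$.

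In all cases,
$$
1+|\mathbb S_0|+W\le Cm^{3\eta}\{1+T_\alpha(\mathcal T_{\{k_m\}})\},
$$
with $C$ depending only on $\alpha$. Since $\eta$ is arbitrary, (A.1) proves part 1.

**An observation for parts 2 and 3.** Consider profiles with a fixed number of levels. Level $j$ has $c_j=e^{\sigma x_j}$ and $m^{\nu_j+o(1)}$ locations, for fixed $x_j,\nu_j\in(0,1]$. All sparsity levels are then $m^{-o(1)}$.

Suppose that, along a subsequence, feasible rules with thresholds $t_j$ satisfy $\log_m\mathrm{ETP}\to\beta>0$. Pass to a further subsequence on which $-\log_mt_j\to u_j\in[0,\infty]$ for every $j$. Then
$$
\nu_i-u_i\le\beta\ \text{ for all }i,\quad\text{and some $j$ has }\ \nu_j-u_j=\beta\ \text{ and }\ u_j\ge x_j^2.\tag{A.2}
$$
The first claim follows from $F(u)\ge u$. By Lemma 1, infinitely often one fixed level $j$ has $t_j\le\zeta(c_j)$ and carries a fixed positive fraction of the ETP. For this level, (G1) and (G2) give the second claim.

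**Part 2.** Let $J$ be even. For $j=1,\dots,J$, put
$$
x_j=j/J,\qquad\nu_j=x_j-x_j(1-x_j)/J.
$$
Give level $j<J$ exactly $\lceil m^{\nu_j}\rceil$ locations, and give level $J$ the rest. The sequence $\nu_j$ is strictly convex, and its increments are at most $2/J$.

Use the threshold $m^{-1/4-1/J}$ on level $J/2$ and zero elsewhere. This rule is feasible for large $m$ by (G3). Its ETP is at least $m^{1/4-5/(4J)-o(1)}$.

Now suppose that rules in $\mathcal T_{(0,\infty)}$ achieve $\beta>\sqrt{2/J}$, and take $j$ from (A.2). Then $\beta\le\nu_j-x_j^2\le x_j(1-x_j)$. Hence $1<j<J$ and $x_j^2>2/J$.

If $t_{j-1}=1$ infinitely often, then $u_{j-1}=0$ and
$$
\beta\ge\nu_{j-1}\ge\nu_j-2/J>\nu_j-x_j^2\ge\beta,
$$
which is impossible. Otherwise the power law gives $t_{j-1}t_{j+1}=t_j^2$ eventually, so $u_{j-1}+u_{j+1}=2u_j$. Strict convexity then yields
$$
(\nu_{j-1}-u_{j-1})+(\nu_{j+1}-u_{j+1})>2\beta,
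$$
contradicting (A.2). Thus $T_\alpha(\mathcal T_{(0,\infty)})\le m^{\sqrt{2/J}+o(1)}$. Take $J$ large.

**Part 3.** Let $\eta\in(0,1)$. Use two levels, with $x_1=\eta$ on $\lceil m^{1-\eta}\rceil$ locations and $x_2=1$ on the rest. By (G3), the threshold $m^{-\eta^2-\eta}$ on level 1 alone is feasible for large $m$, and its ETP is at least $m^{1-3\eta}$.

If $k\ge k_0$, then $t_2\le t_1\le e^{\sigma/k_0}t_2$, so $u_1=u_2$. Were $\beta>0$, the level in (A.2) would be $j=2$, because $\nu_1<\nu_2$. This gives $\beta\le1-x_2^2=0$, a contradiction. Hence $T_\alpha(\mathcal T_{[k_0,\infty)})\le m^{o(1)}$. Take $\eta$ small.

Neither construction depends on $\alpha$, so both upper bounds also hold at $\alpha'=(1+\alpha)/2$. Lemma 2 gives the final assertion. ∎

### A.3 Proof of Theorem 2

Let $K$ and $n$ be positive integers. Put $M=1+K+K^2$ and $\rho=2(K+1)$, and take an integer $A>2aM$. Use three levels with
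$$
(c_1,c_2,c_3)=(A,\ A\rho^K,\ A\rho^{K+1}),
$$
containing $n(1+c_1)$, $nK^2(1+c_2)$ and $nK(1+c_3)$ locations. Their expected numbers of signals are $n$, $nK^2$ and $nK$, so $N=nM$. Let $F(u)=\min\{c_2u/a,1\}$. The thresholds $(0,a/c_2,0)$ are $\alpha$-feasible and have $\mathrm{ETP}=nK^2\ge(1-1/K)N$.

Define $\alpha'$ by $\alpha'/(1-\alpha')=a'=a\{1+1/(6K+6)\}$. Let $t\in\mathcal T_{(0,\infty)}$ be $\alpha'$-feasible, and put
$$
y_j=c_jt_j,\qquad T=\mathrm{ETP}(t)/n,\qquad V=\mathrm{EFP}(t)/n=y_1+K^2y_2+Ky_3.
$$
Since $V\le a'T\le2aM<A$, no threshold equals one. For every $k$, the power law and the arithmetic–geometric mean inequality give
$$
y_2=y_1^{1/(K+1)}y_3^{K/(K+1)}\le\frac{y_1+Ky_3}{K+1}.
$$
Hence $y_2\le V/M$. Using $F(u)\le c_2u/a$ and $K^2/M\le1-1/(K+1)$,
$$
T\le1+\frac{K^2y_2}{a}+\frac{Ky_3}{a\rho}
\le1+\Big(1-\frac1{2K+2}\Big)\frac Va
\le1+\Big(1-\frac1{3K+3}\Big)T.
$$
Thus $T\le3(K+1)$, and $T_\alpha(\mathcal T_{(0,\infty)})\le T_{\alpha'}(\mathcal T_{(0,\infty)})\le3N/K$.

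For fixed $K$, Lemma 2 gives $\mathrm ER(\hat t)\le6(1+2a)N/K+O(\log n)$. Take $K$ large and then $n$ large. ∎

For Remark 1(d), choose $u_0\in(0,1)$ with $u_0(2-u_0)=a/c_2$. Let $F(u)=c_2u/a$ for $u\le u_0$, and $F(u)=(2-u_0/u)/(2-u_0)$ otherwise. Then $F$ satisfies (C2), $x\mapsto F(1/x)$ is convex on $[1,\infty)$, and $F(u)\le c_2u/a$. The upper bounds are unchanged. The thresholds $(0,u_0,0)$ are feasible and have $\mathrm{ETP}\ge nK^2/2$.

### A.4 Proof of Theorem 3

**Step 1: the profile and the alternatives.** Let $J=40d$. Let $h\in(0,1]$ be rational, put $\rho=1+h$, and let $D\ge0$ be an integer. Set
$$
c_j=A(D+\rho^j),\qquad j=0,\dots,J,
$$
where $A$ is a large integer that makes every $c_j$ an integer. Level 0 has $J(1+c_0)$ locations, and level $j\ge1$ has $1+c_j$ locations. Their expected numbers of signals are $J$ and $1$, so $N=2J$.

For $\omega\in\{0,1\}^J$, let $\tau$ be the rule with thresholds
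$$
\tau_0=b/A,\qquad\tau_j=(b/A)\rho^{\omega_j-j}\quad(1\le j\le J),
$$
and put $\tau_{J+1}=0$. These numbers are nonincreasing in $j$. Choose $b$ so that $\mathrm{EFP}(\tau)=aN/4$ when $\omega=0$. Then $aN/4\le\mathrm{EFP}(\tau)\le aN/2$ for every $\omega$.

Define the density associated with $\omega$ by
$$
f(u)=\lambda A(D+\rho^{j+1/2})\quad\text{for }\tau_{j+1}<u\le\tau_j,\quad j=0,\dots,J,
$$
where $\lambda=\lambda(\omega)>0$ is chosen so that $\mathrm{ETP}(\tau)=\mathrm{EFP}(\tau)/a$. Neither $b$ nor $\lambda$ depends on $A$.

Since $JF(\tau_0)\le\mathrm{ETP}(\tau)\le J$, we have $F(\tau_0)\le1$. To the right of $\tau_0$, let $f=\lambda A(D+\rho^{-1/2})$ until $F$ reaches one, and let $f=0$ afterwards. For large $A$ this happens inside $[0,1]$ for every $\omega$. Then $F$ satisfies (C2), the rule $\tau$ is feasible, and $\mathrm{ETP}(\tau)\ge N/4$.

**Step 2: an alternative that the family misses.** Put $r_j=(b/A)\rho^{-j}(1+\rho)/2$. Call a location $s$ in level $j\ge1$ *wrong* for $(t,\omega)$ if $I(t(s)>r_j)\ne\omega_j$. Let $H(t,\omega)$ be the sum of $\pi(s)$ over the wrong locations. We claim that some $\omega$ satisfies
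$$
H(t,\omega)\ge J/4\quad\text{for all }t\in\mathcal T.\tag{A.3}
$$

Draw one location $s_j$ uniformly from each level $j\ge1$, and let
$$
\mathcal V=\{(I(t(s_j)>r_j))_{j=1}^J:t\in\mathcal T\}.
$$
This set of binary vectors shatters no $d+1$ coordinates. By the lemma of Sauer (1972), $|\mathcal V|\le(eJ/d)^d\le e^{5d}$.

For each $t$, the quantity $H(t,\omega)$ is the expected Hamming distance between $\omega$ and the pattern of $t$. So $\inf_tH(t,\omega)\ge\mathrm E\,\mathrm{dist}(\omega,\mathcal V)$.

Now let $\omega$ be uniform. Its distance to a fixed pattern has mean $J/2$ and is sub-Gaussian with variance proxy $J/4$. The maximal inequality for sub-Gaussian variables gives
$$
\mathrm E_\omega\,\mathrm{dist}(\omega,\mathcal V)\ge J/2-\sqrt{(J/2)\log|\mathcal V|}\ge J/4.
$$
Averaging over the $s_j$ proves (A.3). Fix such an $\omega$.

**Step 3: the loss in the Lagrangian.** Let $\mathcal L=\mathrm{ETP}-\lambda\,\mathrm{EFP}$. The function $F(u)-\lambda c_ju$ increases to the left of $\tau_j$ and decreases to the right. On both sides, its slope has absolute value at least $\lambda A\rho^j(1-\rho^{-1/2})$. A wrong location has $A\rho^j|t(s)-\tau_j|\ge bh/2$. By (A.3), every $t\in\mathcal T$ satisfies
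$$
\mathcal L(\tau)-\mathcal L(t)\ge G:=\lambda bhJ(1-\rho^{-1/2})/8.\tag{A.4}
$$
Summation by parts gives
$$
0<\mathcal L(\tau)\le N\int_0^{\tau_0}(f-\lambda AD)\,du
=N\lambda A\sqrt\rho\,\Big\{\tau_0+\sum_{j=1}^J(\rho^j-\rho^{j-1})\tau_j\Big\}\le Z,
$$
where $Z=N\lambda b\sqrt\rho\,(1+Jh)$. If $D=0$, the same computation gives $\mathrm{ETP}(\tau)\le Z$. Since $\rho(1+\sqrt\rho)<5$,
$$
\frac GZ=\frac{h^2}{16\rho(1+\sqrt\rho)(1+Jh)}\ge\frac{h^2}{80(1+Jh)}.\tag{A.5}
$$

**Step 4: part 1.** Take $h=1$, and take $D$ so large that $(D+2^J)/(D+1)\le e^\Lambda$. We have $\mathcal L(\tau)=(1-\lambda a)\mathrm{ETP}(\tau)$, so $1-\lambda a>0$. A feasible $t\in\mathcal T$ has $\mathcal L(t)\ge(1-\lambda a)\mathrm{ETP}(t)$. By (A.4) and (A.5),
$$
\mathrm{ETP}(\tau)-\mathrm{ETP}(t)\ge\frac{G}{1-\lambda a}=\frac{G\cdot\mathrm{ETP}(\tau)}{\mathcal L(\tau)}\ge\frac{N}{320(1+J)}.
$$

**Step 5: part 2.** Take $D=0$ and $h=\min\{1,\lfloor\Lambda\rfloor/J\}$. Then $1\le Jh\le\Lambda$, so the range $J\log\rho$ is at most $\Lambda$. Let $v=\mathrm{EFP}(\tau)$. Since $Z\ge N/4$, every $t\in\mathcal T$ with $\mathrm{EFP}(t)\le v$ satisfies
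$$
\mathrm{ETP}(\tau)-\mathrm{ETP}(t)\ge G\ge\frac{Nh^2}{320(1+Jh)}\ge\frac{Nh}{640J}.
$$

In either part, if no member of $\mathcal T$ meets the constraint, the loss is at least $N/4$. Substituting $J=40d$ completes the proof. ∎

### A.5 Proof of Theorem 4

Write $P=\mathrm{ETP}/N$ and $V=\mathrm{EFP}/N$.

**Step 1: the Lagrangian of a stratification.** Consider strata defined by increasing cut points $x_j$, running from $0$ to $\infty$. For $x>0$, define $j(x)$ by $x_{j(x)-1}<x\le x_{j(x)}$, and put
$$
\psi(x)=\sum_sq(s)\Big\{1-\frac{c(s)}x\Big\}_+,\qquad
g(x)=\sum_{s:\ x_{j(x)-1}<c(s)<x}q(s)\Big\{1-\frac{c(s)}x\Big\}.
$$
For $\lambda>0$, let $\Sigma$ and $\Sigma_0$ be the maxima of $P-\lambda V$ over all rules and over stratified rules. Let $X=f(U)/\lambda$ with $U\sim F$. By concavity,
$$
\max_u\{F(u)-\lambda cu\}=\int_0^1(f-\lambda c)_+\,du=\mathrm E(1-c/X)_+.
$$
A stratum acts as a single location whose value of $c$ is the $q$-average over the stratum. Hence
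$$
\Sigma=\mathrm E\psi(X),\qquad
\Sigma_0=\mathrm E\sum_j\Big[\sum_{s\text{ in stratum }j}q(s)\{1-c(s)/X\}\Big]_+.
$$
Only stratum $j(X)$ can contain terms of both signs, and none does if $X\ge c_{\max}$. Therefore
$$
\Sigma-\Sigma_0\le\mathrm E\{g(X)I(X<c_{\max})\}.\tag{A.6}
$$

Given $P_0\in(0,1)$, let $t^0$ minimize $V$ over the stratified rules with $P\ge P_0$. This is a convex program, and the rule $t\equiv1$ satisfies the constraint strictly. So there is a Lagrange multiplier $\nu\ge0$ such that $t^0$ minimizes $V-\nu P$ over all stratified rules and $\nu\{P(t^0)-P_0\}=0$. The value $\nu=0$ would force $t^0=0$, which is impossible. With $\lambda=1/\nu$, we obtain
$$
P(t^0)=P_0,\qquad P_0-\lambda V(t^0)=\Sigma_0.\tag{A.7}
$$

**Step 2: properties of Algorithm 1.** Its cut points are strictly increasing, because $Q_{x_j}$ is supported on $\{c<x_j\}$. For $j\ge2$ with $x_j>c_{\min}$,
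$$
Q_{x_j}(c>x_{j-1})\le1/j,\qquad Q_{x_j}(c<x_{j-1})\le1-1/j.
$$
Reweighting a distribution by a nonincreasing function of $c$ makes $c$ stochastically smaller. We deduce three properties. The cases in which $\psi$ vanishes are trivial and are omitted.

(i) *$g(x)\le\psi(x)/j(x)$.* This is clear if $j=j(x)$ equals 1. Otherwise, $Q_x$ is $Q_{x_j}$ reweighted by $(1-c/x)_+/(1-c/x_j)$, which is nonincreasing in $c$. So $g(x)/\psi(x)=Q_x(c>x_{j-1})\le1/j$.

(ii) *$\psi(x_j)/j$ is nondecreasing in $j$.* Indeed,
$$
\psi(x_{j-1})\le\psi(x_j)\,Q_{x_j}(c<x_{j-1})\le(1-1/j)\psi(x_j).
$$

(iii) *$q(c\le x_j)\le(j+1)/d$.* The distribution $Q_{x_j}$ is $q(\,\cdot\mid c<x_j)$ reweighted by a nonincreasing function. So $q(c<x_{j-1})\le(1-1/j)\,q(c<x_j)$. Downward induction gives $q(c<x_j)\le j/d$. For $j<d$, the claim follows from $x_j<x_{j+1}$, and for $j=d$ it is trivial.

**Step 3: a correlation inequality.** Take $x,x'$ with $j=j(x)\le j'=j(x')$. We claim that
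$$
g(x)(j'-1)+g(x')(j-1)\le\psi(x)+\psi(x').
$$
For $j=j'$, this follows from (i). For $j<j'$, put $y=\psi(x)/j$ and $y'=\psi(x')/(j'-1)$. Since $\psi$ is nondecreasing, (ii) gives
$$
y\le\frac{\psi(x_j)}{j}\le\frac{\psi(x_{j'-1})}{j'-1}\le y'.
$$
By (i), the left side of the claim is at most $y(j'-1)+y'j$. This is at most $yj+y'(j'-1)$, which is the right side.

As in Chebyshev's association inequality, apply the claim to two independent copies of $X$. This yields
$$
\mathrm Eg(X)\cdot\{\mathrm Ej(X)-1\}\le\Sigma.\tag{A.8}
$$

**Step 4: part 1.** Let $P^*=T^*_\alpha/N$. If $P^*<8/d$, there is nothing to prove. Otherwise, take $P_0=P^*-2/d$ in (A.7).

Let $\bar c_i>x_{i-1}$ be the $q$-average of $c$ over a nonempty stratum $i$. The threshold $t^0_i$ maximizes $F(u)-\lambda\bar c_iu$, so $f(u)\ge\lambda\bar c_i$ for $u<t^0_i$. Hence
$$
F(t^0_i)\le\Pr(X\ge\bar c_i)\le\Pr(j(X)\ge i).
$$
Summing over the strata with their $q$-masses and using (iii) gives $P_0\le\{\mathrm Ej(X)+1\}/d$. Therefore
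$$
\mathrm Ej(X)-1\ge dP^*-4\ge dP^*/2.
$$
By (A.6) and (A.8), $\Sigma_0\ge\{1-2/(dP^*)\}\Sigma=(P_0/P^*)\Sigma$. The oracle rule is feasible, so $\Sigma\ge(1-\lambda a)P^*$. Now (A.7) gives
$$
P_0-\lambda V(t^0)\ge(1-\lambda a)P_0,
$$
that is, $V(t^0)\le aP_0$. Thus $t^0$ is feasible and has power $P^*-2/d$.

**Step 5: part 2.** Let $n=\lceil d/2\rceil$. For $i=1,\dots,n-1$, cut at the $i/n$-quantile of $c$ under $q$ and at $c_{\min}e^{i\Lambda/n}$. This gives at most $2n-1\le d$ strata.

If $x<c_{\max}$, the locations in the sum defining $g(x)$ have total $q$-mass at most $1/n$. Each of them satisfies $1-c(s)/x\le\min\{1,\Lambda/n\}$. By (A.6), for every $\lambda>0$,
$$
\Sigma-\Sigma_0\le\delta:=\min\{2/d,\ 4\Lambda/d^2\}.
$$
Let $P^*=\widetilde T^*_v/N$. We may assume that $P^*>\delta$. Taking $P_0=P^*-\delta$ in (A.7), we obtain
$$
P_0-\lambda V(t^0)\ge\Sigma-\delta\ge P^*-\lambda v/N-\delta.
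$$
Hence $\mathrm{EFP}(t^0)\le v$, and $t^0$ has power $P^*-\delta$. ∎
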